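# MIN–MAX CLASSIFIERS: A DIRECT PROOF OF LEARNABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang and Maragos proved that thresholded monotone minimum, monotone maximum and $k$-min–max functions are learnable in the Probably Approximately Correct (PAC) model. This paper proves their theorem from first principles, for all three classes at once. The sample size comes from a union bound over nested error sets. The hypothesis comes from a single loop that deletes one irrelevant feature at a time.

The proof uses no Vapnik–Chervonenkis (VC) theory, yet it covers every distribution and every consistent learner. It also removes a logarithmic factor from the sample size, which becomes optimal up to a constant for fixed $k$. The original results on the VC dimension are recovered separately.

Pattern classification  Machine learning  PAC learning  Min–max functions  Elimination algorithm

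## 1. INTRODUCTION

Boolean conjunctions and $k$-DNF formulas are among the first examples one meets in Valiant's PAC model.<sup>(1)</sup> Their learnability has a very short proof. One deletes whatever the data contradict, and then takes a union bound over the finitely many hypotheses. Yang and Maragos<sup>(2,3)</sup> extended these classes to real inputs, replacing AND and OR by minimum and maximum and comparing the result with an unknown threshold. The threshold obstructs both steps of the Boolean proof: it is no longer clear what to delete, and there are uncountably many hypotheses.

The main theoretical result of reference (2) is that three such classes are nevertheless learnable in polynomial time. The proof there computes the VC dimension of the minimum class and invokes the general theorem of Blumer *et al.*,<sup>(4)</sup> which rests on Sauer's lemma and a double-sampling argument. It finds a consistent hypothesis by building and filtering a list of candidates. Both parts are then transferred to maxima by duality, and to $k$-min–max functions by a change of variables.

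In this paper we show that the Boolean proof survives after two small changes.

(1) Once the features of a hypothesis are fixed, its false positives form a nested family of sets as the threshold varies, and so do its false negatives. A nested family costs no more than a single set in a union bound.

(2) Give the current features the highest threshold that accepts all positive examples. If this accepts a negative example, the failure identifies a feature that the target does not use.

Each observation takes about ten lines to turn into a proof. The only facts used from outside are the union bound and continuity of probability along increasing sequences of events.

Section 2 fixes the notation and discusses earlier work. Section 3 proves learnability (Theorem 3) and then recovers the VC dimensions. Section 4 adds two refinements on which the proof does not depend.

## 2. MIN–MAX FUNCTIONS

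### 2.1. *Definitions*

Let $X=[0,1]^d$, and let $P(\cdot)$ be 1 if its argument is true and 0 otherwise. Fix Borel functions $g_1,\dots,g_m\colon X\to[0,1]$, called *features*. For a nonempty set $I\subseteq\{1,\dots,m\}$ put

$$f_I=\bigwedge_{i\in I}g_i\quad(\text{minimum case})\qquad\text{or}\qquad f_I=\bigvee_{i\in I}g_i\quad(\text{maximum case}),$$

where $\wedge$ and $\vee$ denote minimum and maximum. In either case, let $\mathscr C$ be the class of all *concepts*

$$h_{I,s}(\vec x)=P\big(f_I(\vec x)\ge s\big),\qquad \emptyset\ne I\subseteq\{1,\dots,m\},\quad s\in[0,1]. \tag{1}$$

A concept *accepts* the points where it equals 1 and *rejects* the others. The three classes of reference (2) have the form (1) by definition.

*Thresholded monotone minimum functions*, $\mathscr C^d_{min}$. This is the minimum case with $g_i(\vec x)=x_i$ and $m=d$.

*Thresholded monotone maximum functions*, $\mathscr C^d_{max}$. This is the maximum case with the same features.

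*Thresholded $k$-min–max functions*, $\mathscr C^d_{k\text{-}min\text{-}max}$. This is the maximum case whose features are the *min terms* of size at most $k$, that is, the minima of between 1 and $k$ of the $2d$ literals $x_i,\ 1-x_i$. Here

$$m=\sum_{j=1}^k\binom{2d}{j}\le\sum_{j=1}^k(2d)^j\le(2d)^{k+1}. \tag{2}$$

Treating min terms as features is the remapping of Yang and Maragos, which goes back to Valiant in the Boolean case.

### 2.2. *Relations to other classifiers*

The positive regions of $\mathscr C^d_{min}$ are orthants, whose VC dimension is classical.<sup>(5)</sup> This shortens the original proof but leaves its dependence on the general VC theorem. The tightest-fit algorithm for rectangles<sup>(4)</sup> has an elementary analysis, but it gives each coordinate its own threshold, so its output may lie outside the class. Sample compression,<sup>(6)</sup> applied to conjunctions of decision stumps by Shah *et al.*,<sup>(7)</sup> is also elementary. Applied directly, it covers hypotheses whose thresholds are read from the training data, whereas the guarantee in reference (2) covers all consistent hypotheses.

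Our sample bound combines two standard ideas. One is the union bound for finite classes.<sup>(8)</sup> The other is the use of nested sets, familiar from the analysis of half-lines and rectangles.<sup>(4)</sup> Schuurmans<sup>(9)</sup> studied learning for general chains of concepts, and Tassarotti *et al.*<sup>(10)</sup> explain the care that distributions with atoms require. Alon *et al.*<sup>(11)</sup> treat decision stumps as a union of classes of VC dimension one, for a different purpose.

Our algorithm adapts Valiant's elimination method.<sup>(1)</sup> Estimating the threshold by a minimum over the positive examples is taken from reference (2). What we contribute is the deletion rule with its invariant, and the observation that these elementary tools give the whole theorem.

## 3. PAC LEARNING

### 3.1. *Background*

A learner receives $N$ independent points drawn from an unknown Borel probability measure $\mu$ on $X$. They are labeled by an unknown *target* $t\in\mathscr C$, and are called *positive* or *negative* examples accordingly. The *true error rate* of a concept $h$ is $\xi(h)=\mu\{h\ne t\}$. We call $h$ *consistent* if it agrees with all $N$ labels.

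The class is *learnable* if, for all $0<\varepsilon,\delta<1$ and all $\mu$ and $t$, an algorithm returns $h\in\mathscr C$ with $\xi(h)\le\varepsilon$ with probability at least $1-\delta$, in time polynomial in $d$, $1/\varepsilon$ and $1/\delta$. As in reference (2), $k$ is fixed and elementary operations on real numbers take unit time.

It is therefore enough to bound the number of examples that makes every consistent concept accurate, and to give a polynomial-time finder of consistent hypotheses (a *poly-hy-fi*). We do both for an arbitrary class of the form (1).

### 3.2. *Number of training samples*

**Theorem 1.** Let $0<\varepsilon,\delta<1$ and

$$N\ge\frac2\varepsilon\left(m\ln2+\ln\frac2\delta\right). \tag{3}$$

With probability at least $1-\delta$, every consistent $h\in\mathscr C$ has $\xi(h)\le\varepsilon$.

*Proof.* Call a set *heavy* if its measure exceeds $\varepsilon/2$. The sample misses a given heavy set with probability at most $(1-\varepsilon/2)^N\le e^{-\varepsilon N/2}$.

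Fix $I$. The error set of $h_{I,s}$ is the union of

$$A_s=\{t=0,\ f_I\ge s\}\qquad\text{and}\qquad B_s=\{t=1,\ f_I<s\}.$$

If $h_{I,s}$ is consistent and $\xi(h_{I,s})>\varepsilon$, then the sample misses both sets, and one of them is heavy.

The events "the sample misses $A_s$" increase with $s$. Their union over all heavy $A_s$, if there are any, is therefore the union of an increasing sequence of them. (Let $s$ increase to the supremum of the heavy indices, keeping it constant if that supremum is attained.) By continuity of probability, this union also has probability at most $e^{-\varepsilon N/2}$. The same holds for the sets $B_s$, with the order of $s$ reversed.

Summing over the two families and the fewer than $2^m$ sets $I$, the failure probability is at most $2^{m+1}e^{-\varepsilon N/2}\le\delta$. □

### 3.3. *Poly-hy-fi for $\mathscr C$*

Throughout, $\vec p$ denotes a positive training example and $\vec q$ a negative one. Start with $J=\{1,\dots,m\}$ and repeat the following round.

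(1) Set $\theta_J=\bigwedge_{\vec p}f_J(\vec p)$, or $\theta_J=1$ if there are no positive examples.

(2) If no $\vec q$ has $f_J(\vec q)\ge\theta_J$, return $h_{J,\theta_J}$.

(3) Otherwise take such a $\vec q$, and delete one index $i$ from $J$:

- in the maximum case, an index with $g_i(\vec q)=f_J(\vec q)$;
- in the minimum case, an index with $g_i(\vec p)=\theta_J$ for some $\vec p$.

Given the feature values of the examples, a round takes $O(Nm)$ operations.

**Theorem 2.** The algorithm returns a consistent member of $\mathscr C$ within $m$ rounds.

*Proof.* Write $t=h_{I,\theta}$. We show that $I\subseteq J$ throughout. This holds at the start. Suppose that it holds on reaching step (3).

In the maximum case $f_J\ge f_I$, so $\theta_J\ge\theta$. Hence

$$g_i(\vec q)\ge\theta_J\ge\theta>f_I(\vec q),$$

and $i\notin I$.

In the minimum case $\theta_J\le f_J(\vec q)\le f_I(\vec q)<\theta\le1$. Thus there are positive examples, and the required $i$ and $\vec p$ exist. Hence

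$$g_i(\vec p)=\theta_J<\theta\le f_I(\vec p),$$

and again $i\notin I$.

So $J$ never becomes empty, and the algorithm stops within $m$ rounds. Its output accepts every positive example by step (1) and rejects every negative example by step (2). □

### 3.4. *Learnability of the three classes*

The theorem of Yang and Maragos now follows, with (3) as the sample size.

**Theorem 3.** The classes $\mathscr C^d_{min}$, $\mathscr C^d_{max}$ and, for fixed $k$, $\mathscr C^d_{k\text{-}min\text{-}max}$ are learnable. More precisely, let $m=d$ for the first two classes, and let $m\le(2d)^{k+1}$ be given by (2) for the third. If $N$ satisfies (3), then any algorithm that returns a consistent member of the class has true error rate at most $\varepsilon$ with probability at least $1-\delta$. One such algorithm runs in time $O(Nm^2)$.

*Proof.* All feature values can be tabulated in time $O(Nm)$, because each min term is either a literal or the minimum of a literal and a shorter term. Apply Theorems 1 and 2. □

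This gives the running times $O(Nd^2)$ and $O(N(2d)^{2(k+1)})$ of reference (2). The sample size obtained there, on substituting the bound $m$ for the VC dimension, is

$$\max\left(\frac4\varepsilon\log_2\frac2\delta,\ \frac{8m}\varepsilon\log_2\frac{13}\varepsilon\right)\ \ge\ \frac2\varepsilon\left(2m\log_2\frac{13}\varepsilon+\log_2\frac2\delta\right), \tag{4}$$

where we have bounded the maximum below by the average. The right side exceeds that of (3) term by term, so Theorem 3 contains the original guarantee for all $\varepsilon$ and $\delta$.

### 3.5. *VC dimension of the three classes*

Learnability has now been proved. Reference (2) also gives results on the VC dimension, the largest size of a set that the class *shatters*, that is, labels in every possible way. We include them for completeness. The upper bound is the usual extreme-point argument for orthants and rectangles,<sup>(4,5)</sup> and the shattered sets are essentially those of reference (2).

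**Theorem 4.** Every class of the form (1) has $VC(\mathscr C)\le m$. In particular $VC(\mathscr C^d_{k\text{-}min\text{-}max})\le(2d)^{k+1}$. Moreover, $VC(\mathscr C^d_{min})=VC(\mathscr C^d_{max})=d$.

*Proof.* Given $m+1$ points, mark for each $i$ one point at which $g_i$ is smallest (minimum case) or largest (maximum case). Some point is unmarked. In the minimum case, a concept that accepts all marked points accepts this one too. In the maximum case, a concept that rejects all marked points rejects this one too. So the set is not shattered.

For the lower bounds, let $\vec e_1,\dots,\vec e_d$ be the unit vectors. In $\mathscr C^d_{min}$, the concept $h_{I,1}$ rejects $(1,\dots,1)-\vec e_i$ exactly when $i\in I$, and $h_{I,0}$ rejects none of these points. In $\mathscr C^d_{max}$, the concept $h_{I,1/2}$ accepts $\vec e_i/2$ exactly when $i\in I$, and $h_{I,1}$ accepts none of these points. Each class thus shatters $d$ points. □

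## 4. TWO REFINEMENTS

### 4.1. *Running time*

The order of the deletions can be fixed in advance. In the minimum case, step (3) may delete any $i\in J$ with the smallest value of $\bigwedge_{\vec p}g_i(\vec p)$. In the maximum case, it may delete any $i\in J$ with the largest value of $\bigvee_{\vec q}g_i(\vec q)$, taking for $\vec q$ an example that attains this value. If the examples needed to form these numbers are absent, the algorithm stops in its first round.

These numbers do not depend on $J$, so one sort determines the $m$ nested sets that the algorithm may visit. Working from the smallest set to the largest, we obtain all their values $f_J$ on the sample with $O(Nm)$ comparisons. The running time in Theorem 3 therefore drops to $O(Nm+m\log m)$.

### 4.2. *Optimality of the sample size*

Ehrenfeucht *et al.*<sup>(12)</sup> proved that, for $\varepsilon\le1/8$ and $\delta\le1/100$, every learner for a class of VC dimension $V\ge2$ needs $\Omega\big((V+\ln(1/\delta))/\varepsilon\big)$ examples in the worst case. In this range, and for $d\ge2$, Theorem 4 shows that (3) is optimal up to an absolute constant for $\mathscr C^d_{min}$ and $\mathscr C^d_{max}$.

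For the third class let $d\ge k$, and consider the $2^k\binom dk$ min terms made of $k$ literals on distinct variables. To each term assign the point at which its literals equal $3/4$ and all other variables equal $1/2$. Every other such term is at most $1/2$ at that point. With threshold $3/4$ we can therefore accept exactly any nonempty subset of these points, and with threshold 1 we accept none. Hence $V\ge2^k\binom dk$. For fixed $k$ this has the same order $d^k$ as $m$, so (3) is optimal up to a constant depending only on $k$.

## 5. CONCLUSION

The three classes of min–max classifiers are learnable for the same two reasons as their Boolean counterparts: a union bound and the elimination of irrelevant features. The unknown real threshold changes the Boolean failure bound $2^me^{-\varepsilon N}$ only to $2^{m+1}e^{-\varepsilon N/2}$, and it requires the algorithm only to reset its threshold after each deletion. Both arguments apply to any finite list of measurable features with values in $[0,1]$.
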